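\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\begin{document}
\title{An elementary proof of the Kiefer approximation for a monotone function estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the model $Y_i=g(Z_i)$, with $g$ strictly increasing and the law of $Z_i$ known, Zhang, Politis, Liu and Pan proved that the studentized error of a quantile estimator of $g$ is almost surely uniformly close to a Kiefer process. Their proof quotes the Cs\"org\H{o}--R\'ev\'esz and Koml\'os--Major--Tusn\'ady approximations. A short proof is given here that quotes no strong approximation, Bahadur representation or law of the iterated logarithm. Its tools are Doob's inequality and the one-dimensional Berry--Esseen theorem. It also allows more kernels, smaller bandwidths and less smoothness.
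\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}
Consider observations
\begin{equation}
Y_i=g(Z_i),\qquad i=1,\dots,n,
\end{equation}
where the $Z_i$ have a known distribution function $F_Z$ and the transfer function $g$ is unknown and strictly increasing. Zhang, Politis, Liu and Pan \cite{ZPLP} estimate $g(x)$ by the sample quantile $\widehat g(x)$ of the $Y_i$ at level $F_Z(x)$. Their main result, Theorem 2 of \cite{ZPLP}, approximates the studentized error of $\widehat g$ by a Kiefer process, almost surely and uniformly on compact intervals. Two examples show its use and its difficulty.

\begin{example}
A sensor with an increasing response curve $g$ is driven by noise of known law, and only its output is recorded. The theorem provides a confidence band for the curve over a working range.
\end{example}

\begin{example}
If $Z_i$ is uniform and $g(x)=x$, then $\widehat g$ is the uniform sample quantile function. Even here one must construct a single Gaussian process that follows the quantiles through all sample sizes. Weak convergence does not supply it.
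\end{example}

The proof in \cite{ZPLP} takes this process from Cs\"org\H{o} and R\'ev\'esz \cite{CR78}, whose theorem rests on the Koml\'os--Major--Tusn\'ady approximation \cite{KMT} and on Kiefer's comparison of the empirical and quantile processes \cite{K70}. It then uses \cite{KMT} again, with the law of the iterated logarithm for the Kiefer process, to control a density estimator. Cruder approximations of the empirical process could replace \cite{KMT}, but they also take substantial work. For instance, Kiefer \cite{K72} uses a multivariate Skorokhod embedding, while \cite{DP,BM} use coupling inequalities in growing dimension. The passage to quantiles then remains to be made.

Our starting point is that an error $o(\sqrt n)$ is enough. We match a planar Poisson process with a Brownian sheet on cells so large, and hence so few, that all errors can be added by the triangle inequality. One maximal bound then does three jobs: it fills in the cells, gives the iterated logarithm rate, and lets us move both arguments of the Poisson process. Moving one argument removes the Poisson sample size, and moving the other passes to quantiles.

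The individual devices are classical. Quantile coupling on blocks comes from Cs\"org\H{o} and R\'ev\'esz \cite{CR75}; that paper and R\'ev\'esz \cite{R76} are the closest in method. Blocks of polynomial length also appear in \cite{BM}. Poissonization goes back to Kac \cite{Kac}, and Marckert \cite{Mar} uses Poisson counts for a simple proof of weak convergence. Applying Doob's inequality twice is Cairoli's argument \cite{Cai}, and bounding a kernel estimator by integration by parts is Nadaraya's \cite{Nad}. Lemma \ref{coupling} below is known with a better rate \cite{CR78}. What is offered here is the short route to the theorem.

Section 2 contains the whole proof of the main theorem and the resulting band. Section 3, which is independent of it, adds a few lines on consistency and pointwise intervals. Section 4 concludes.

\subsection{Notation and assumptions}
Throughout, $Z_i$ has a density $f_Z$, and $a<c<d<b$ are as in Table \ref{notation}. A Kiefer process is a continuous centered Gaussian process $K(t,s)$, $0\le t\le1$, $s\ge0$, with covariance $(s\wedge s')(t\wedge t'-tt')$. As usual, the probability space may be enlarged to carry it. The constants in almost sure $O(\cdot)$ bounds may be random.

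\begin{table}[ht]
\centering
\caption{Notation}\label{notation}
\begin{tabular}{l l}
\hline\hline
Symbol & Meaning\\
\hline
$F_Y,\ F_Z$ & Distribution functions of $Y_i$ and $Z_i$\\
$a,\ b$ & $\sup\{x:F_Z(x)=0\}$ and $\inf\{x:F_Z(x)=1\}$, possibly infinite\\
$[c,d]$ & A fixed compact subinterval of $(a,b)$\\
$F_n^Y(y)$ & $n^{-1}\#\{i\le n:Y_i\le y\}$, and likewise for other samples\\
$\xi_n^Y(t)$ & $\inf\{y:F_n^Y(y)\ge t\}$, the $\lceil nt\rceil$th order statistic\\
$\widehat g(x)$ & $\xi_n^Y(F_Z(x))$\\
$\varepsilon_n$ & $(n^{-1}\log\log n)^{1/2}$\\
$\Phi$ & Standard normal distribution function\\
\hline\hline
\end{tabular}
\end{table}

Assumption A1: the $Z_i$ are i.i.d.\ and $F_Z$ increases strictly on $(a,b)$.

Assumption B1: $g$ is strictly increasing.

Assumption B3$'$: on some open interval $I\supset[g(c),g(d)]$, the law of $Y_i$ has a density $f_Y$ that is Lipschitz and bounded away from zero.

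Assumption B3 of \cite{ZPLP} requires $g\in C^2$, $f_Z\in C^1$ and $g',f_Z>0$ on $(a,b)$, together with a tail condition. It implies B3$'$, because $f_Y=(f_Z/g')\circ g^{-1}$ is then positive and $C^1$ on the open interval $g((a,b))$.

Besides basic probability, Section 2 uses two textbook inequalities.

\emph{Doob.} A nonnegative submartingale $V_1,\dots,V_m$ satisfies $\mathbf E\max_jV_j^2\le4\mathbf EV_m^2$.

\emph{Berry--Esseen.} If $S_m$ is a sum of $m$ i.i.d.\ variables with mean $0$, variance $1$ and finite third absolute moment, then $\sup_z|P(S_m\le z\sqrt m)-\Phi(z)|\le\beta m^{-1/2}$, where $\beta$ depends only on that moment.

\section{Gaussian approximation with i.i.d.\ data}
We begin with two lemmas, a maximal bound and a coupling.

On the strip $(0,1]\times(0,\infty)$, let $N$ be a Poisson point process of unit intensity and let $W$ be the white noise of a continuous Brownian sheet. They need not be independent. Rectangles have the form $(t,t']\times(s,s']$, and $|A|$ denotes area. Put $M(A)=N(A)-|A|$. For $X=M$ or $W$, write $X(t,s)=X((0,t]\times(0,s])$. Finally, let
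\[
\omega(A)=\sup_{R\subset A}|M(R)|+\sup_{R\subset A}|W(R)|,
\]
where $R$ runs over rectangles.

\begin{lemma}\label{maximal}
If $A_1,A_2,\dots$ are nonrandom rectangles with $|A_i|\ge\log i$, then almost surely $\omega(A_i)=O(\sqrt{|A_i|\log i})$ as $i\to\infty$.
\end{lemma}

\begin{proof}
Let $X=M$ or $W$, and let $|\lambda|\le1$. Then $\mathbf Ee^{\lambda X(A)}\le e^{\lambda^2|A|}$; for $M$ this is the inequality $e^\lambda-1-\lambda\le\lambda^2$. To bound probabilities we may translate $A_i$ to $(0,t_0]\times(0,s_0]$. Put $V(t,s)=e^{\lambda X(t,s)/2}$ on this rectangle. Since $X$ is centered and independent on disjoint sets, $s\mapsto\sup_tV(t,s)$ and $t\mapsto V(t,s_0)$ are submartingales. Doob's inequality, applied on finite grids and extended by right continuity, gives
\[
\mathbf E\sup_{t,s}V(t,s)^2\le4\,\mathbf E\sup_tV(t,s_0)^2\le16\,e^{\lambda^2|A_i|}.
\]
With $\lambda=\pm\sqrt{(\log i)/|A_i|}$, Markov's inequality yields
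\[
P\Big(\sup_{t,s}|X(t,s)|>3\sqrt{|A_i|\log i}\Big)\le32\,i^{-2}.
\]
Each $X(R)$ is a signed sum of four values $X(t,s)$, so the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{lemma}\label{coupling}
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$. There is a Kiefer process $K$ such that almost surely, uniformly in $0<t<1$,
\begin{gather}
F_n^U(t)-t=O(\varepsilon_n),\qquad \xi_n^U(t)-t=O(\varepsilon_n),\label{rate}\\
n(\xi_n^U(t)-t)=K(t,n)+O(n^{9/19}\sqrt{\log n}).\label{approx}
\end{gather}
\end{lemma}

\begin{proof}
It suffices to construct $(U_i)$ and $K$ together on some space. For a given sequence $(U_i)$, one then draws $K$ from the resulting conditional law.

\emph{Step 1: matching the cells.} Let $s_k=\sum_{j\le k}j^{18}$ and $J_k=(s_{k-1},s_k]$. Cut the row $R_k=(0,1]\times J_k$ into $k^2$ cells of width $k^{-2}$ and area $m=k^{16}$.

Let $H$ be the distribution function of a standardized Poisson($m$) variable. Independently for every cell $C$ of every row, take $v$ uniform on $(0,1)$ and set
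\[
P_C=m+\sqrt m\,H^{-1}(v),\qquad G_C=\sqrt m\,\Phi^{-1}(v).
\]
These have laws Poisson($m$) and normal with mean $0$ and variance $m$. Now $\mathbf E|H^{-1}(v)-\Phi^{-1}(v)|$ is the area between the graphs of $H$ and $\Phi$. The Berry--Esseen and Chebyshev inequalities therefore give
\begin{equation}\label{cell}
\mathbf E|P_C-m-G_C|\le\sqrt m\int_{\mathbf R}\min(\beta m^{-1/2},z^{-2})\,dz=4\sqrt\beta\,k^4 .
\end{equation}

Form the Poisson process $N$ by placing $P_C$ independent uniform points in each cell $C$. Take an independent Brownian sheet $W'$ and put
\[
W(A)=\Big[W'(A)-\sum_C\frac{|A\cap C|}{|C|}W'(C)\Big]+\sum_C\frac{|A\cap C|}{|C|}G_C .
\]
The process in brackets is uncorrelated with, hence independent of, the family $(W'(C))$, and $(G_C)$ has the same law as that family. So $W$ is a Brownian sheet, and $W(C)=G_C$. By its covariance,
\[
K(t,s)=tW(1,s)-W(t,s)
\]
is a Kiefer process.

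\emph{Step 2: adding the errors.} Let $D_k=\sum_{C\subset R_k}|M(C)-W(C)|$. By \eqref{cell}, $\mathbf ED_k=O(k^6)$, so $P(D_k>k^8)=O(k^{-2})$ and almost surely $D_k=O(k^8)$. Apply Lemma \ref{maximal} to the rows, and to the cells listed row by row. A cell of $R_k$ has index at most $k^3$, so almost surely
\[
\omega(R_k)=O(k^9\sqrt{\log k}),\qquad w_k:=\max_{C\subset R_k}\omega(C)=O(k^8\sqrt{\log k}).
\]
Suppose $|u-t|\le k^{-2}$ and $j\le k$. Remove from $(0,u]\times J_j$ and $(0,t]\times J_j$ the whole cells that they share. What is left of each lies within two cells. Hence
\[
|M((0,u]\times J_j)-W((0,t]\times J_j)|\le D_j+2w_j .
\]
Summing over rows, we obtain, uniformly for $|u-t|\le k^{-2}$ and $s,s'\in[s_k,s_{k+2}]$,
\begin{equation}\label{key}
\begin{aligned}
|M(u,s)-W(t,s')|&\le\sum_{j\le k}(D_j+2w_j)+\omega(R_{k+1})+\omega(R_{k+2})\\
&=O(k^9\sqrt{\log k}).
\end{aligned}
\end{equation}

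\emph{Step 3: reading off the quantiles.} List the points of $N$ as $(U_i,T_i)$ with $T_1<T_2<\cdots$. The $U_i$ are i.i.d.\ uniform. The $T_i$ are the arrival times of a unit rate Poisson process, so $T_n/n\to1$ almost surely. Since $M(t,T_n)=nF_n^U(t)-tT_n$,
\begin{equation}\label{identity}
n-T_n=M(1,T_n),\qquad n(F_n^U(t)-t)=M(t,T_n)-tM(1,T_n).
\end{equation}
Lemma \ref{maximal} with $A_i=(0,1]\times(0,2^i]$ gives $\sup_t|M(t,T_n)|=O(n\varepsilon_n)$. This proves $T_n-n=O(n\varepsilon_n)$ and the first half of \eqref{rate}. The second half follows because $u=\xi_n^U(t)$ satisfies $|F_n^U(u)-t|\le1/n$.

Choose $k$ with $s_k\le\min(n,T_n)<s_{k+1}$, so that $k\asymp n^{1/19}$. Then $n\varepsilon_n=o(k^{18})$ and $\varepsilon_n=o(k^{-2})$. Thus for large $n$ both $n$ and $T_n$ lie in $[s_k,s_{k+2}]$, and $|u-t|\le k^{-2}$ for every $t$. Using \eqref{identity} at $u$, and then \eqref{key} twice,
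\begin{align*}
n(u-t)&=uM(1,T_n)-M(u,T_n)+O(1)\\
&=tM(1,T_n)-M(u,T_n)+O(n\varepsilon_n^2)\\
&=tW(1,n)-W(t,n)+O(k^9\sqrt{\log k}).
\end{align*}
This is \eqref{approx}.
\end{proof}

\subsection{Approximation of the estimator}
Let $\phi$ be a compactly supported function of bounded variation with $\int\phi=1$. For a bandwidth $h=h(n)>0$, put
\[
f_n^Y(y)=\frac1{nh}\sum_{i=1}^n\phi\Big(\frac{y-Y_i}{h}\Big).
\]

\begin{theorem}\label{main}
Assume A1, B1 and B3$'$, and let
\begin{equation}\label{bandwidth}
h\sqrt{\log\log n}\to0,\qquad \frac{\sqrt n\,h}{\log\log n}\to\infty .
\end{equation}
Then there is a Kiefer process $K$ such that
\begin{equation}\label{result}
\sup_{c\le x\le d}\Big|\sqrt n\,(\widehat g(x)-g(x))f_n^Y(\widehat g(x))-\frac{K(F_Z(x),n)}{\sqrt n}\Big|\to0\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
By B1, $Y_i\le g(x)$ exactly when $Z_i\le x$, so $F_Y\circ g=F_Z$. Apply Lemma \ref{coupling} to the uniform variables $U_i=F_Z(Z_i)=F_Y(Y_i)$. All bounds below hold almost surely, uniformly in $x\in[c,d]$.

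Write $t=F_Z(x)=F_Y(g(x))$. Since $F_Y$ is nondecreasing, $F_Y(\widehat g(x))=\xi_n^U(t)$, and $F_n^Y(y)$ lies between $F_n^U(F_Y(y)-)$ and $F_n^U(F_Y(y))$. So \eqref{rate} gives
\[
\sup_y|F_n^Y(y)-F_Y(y)|=O(\varepsilon_n),\qquad F_Y(\widehat g(x))-F_Y(g(x))=O(\varepsilon_n).
\]
As $f_Y$ is bounded below on $I$, the second bound forces $\widehat g(x)\in I$ for large $n$, and $\widehat g(x)-g(x)=O(\varepsilon_n)$. By the mean value theorem there is $\theta$ between $g(x)$ and $\widehat g(x)$ with
\begin{equation}\label{mvt}
(\widehat g(x)-g(x))f_Y(\theta)=\xi_n^U(t)-t .
\end{equation}
For $y=\widehat g(x)$ and large $n$, we have $y-hv\in I$ for all $v$ in the support of $\phi$, and
\[
f_n^Y(y)-f_Y(\theta)=\frac1h\int\phi\Big(\frac{y-z}h\Big)\,d(F_n^Y-F_Y)(z)+\int\phi(v)\big(f_Y(y-hv)-f_Y(\theta)\big)\,dv .
\]
Integration by parts bounds the first term by $h^{-1}\sup|F_n^Y-F_Y|$ times the total variation of $\phi$, which is $O(\varepsilon_n/h)$. The second term is $O(h+\varepsilon_n)$, because $f_Y$ is Lipschitz. Multiply by $\sqrt n(\widehat g(x)-g(x))=O(\sqrt{\log\log n})$ and use \eqref{mvt} and \eqref{approx}. The supremum in \eqref{result} is then
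\[
O\Big(\frac{\log\log n}{\sqrt n\,h}+h\sqrt{\log\log n}+n^{-1/38}\sqrt{\log n}\Big),
\]
which tends to zero by \eqref{bandwidth}.
\end{proof}

\begin{remark}
Theorem 2 of \cite{ZPLP} asserts \eqref{result} under A1, B1 and B3, for a kernel of integral one that is $C^1$ on a compact interval and zero outside it. Its bandwidth satisfies $h\sqrt{\log\log n}\to0$ and $\sqrt n\,h^2/\log\log n\to\infty$. Such a kernel has bounded variation, such a bandwidth satisfies \eqref{bandwidth}, and B3 implies B3$'$. So Theorem \ref{main} contains that result in full. For $h=n^{-\gamma}$, the admissible range grows from $0<\gamma<1/4$ to $0<\gamma<1/2$.
\end{remark}

\subsection{Confidence band}
\begin{corollary}
Under the assumptions of Theorem \ref{main}, for every $r>0$,
\[
\limsup_{n\to\infty}P\Big(\sup_{c\le x\le d}\big|\sqrt n(\widehat g(x)-g(x))f_n^Y(\widehat g(x))\big|>r\Big)\le2\sum_{j\ge1}(-1)^{j+1}e^{-2j^2r^2}.
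\]
\end{corollary}

\begin{proof}
For each $n$, $K(\cdot,n)/\sqrt n$ has the law of a Brownian bridge $B$. By \eqref{result}, the supremum converges in law to $\sup_{F_Z(c)\le t\le F_Z(d)}|B(t)|$. The upper limit is therefore at most $P(\sup_{[0,1]}|B|\ge r)$, which equals the series by Kolmogorov's formula.
\end{proof}

\section{Consistency for i.i.d.\ and dependent data}
Theorems 1 and 5 of \cite{ZPLP} concern consistency, for i.i.d.\ data and for linear processes respectively, and the former also gives a pointwise interval. Both kinds of data are stationary and ergodic, so the standard inversion argument for quantiles treats them together.

\begin{theorem}
Assume B1, and let $(Z_i)$ be stationary and ergodic.

1) If $F_Z$ increases strictly near $x$ and $g$ is continuous at $x$, then $\widehat g(x)\to g(x)$ almost surely. If these conditions hold at every $x\in[c,d]$, the convergence is almost surely uniform there.

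2) Assume A1. Let $x\in(a,b)$, $0<\alpha<1$, $p=F_Z(x)$ and $p_\pm=p\pm\Phi^{-1}(1-\alpha/2)\sqrt{p(1-p)/n}$. Then
\[
\liminf_{n\to\infty}P\big(\xi_n^Y(p_-)\le g(x)\le\xi_n^Y(p_+)\big)\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
By B1, $\xi_n^Y(t)\le g(z)$ if and only if $t\le F_n^Z(z)$.

For small $\eta>0$, the ergodic theorem gives $F_n^Z(x-\eta)<F_Z(x)<F_n^Z(x+\eta)$ for all large $n$, almost surely. Hence $g(x-\eta)<\widehat g(x)\le g(x+\eta)$. Let $\eta\to0$ along a sequence. Uniformity follows because monotone functions that converge to a continuous function on a countable dense subset of $[c,d]$ containing $c$ and $d$ converge uniformly.

The event in 2) contains $\{p_-\le F_n^Z(x)<p_+\}$, whose probability tends to $1-\alpha$ by the central limit theorem. This last step is as in \cite{ZPLP}.
\end{proof}

\begin{remark}
Continuity at $x$ is not listed in Theorem 1 of \cite{ZPLP}, but consistency needs it. For i.i.d.\ standard normal $Z_i$ and $g(z)=z+\mathbf 1_{z>0}$, we have $g(0)=0$ while $P(\widehat g(0)>1)\to1/2$.
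\end{remark}

\section{Conclusion}
The Kiefer approximation for $\widehat g$ follows from one maximal bound, a scalar coupling repeated on independent cells, and the mean value theorem. The coupling has a poorer rate than that of \cite{CR78}. This costs nothing in \eqref{result} or in the confidence band, since both need only an error $o(\sqrt n)$ in \eqref{approx}. The goodness of fit test and the subsampling intervals of \cite{ZPLP} are separate results and have not been treated here.

\end{document}
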